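# The Maximal-Error Capacity Region of a Covert and a Non-Covert User for a Class of Strong Wardens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounhar, Sarkiss and Wigger studied a multiple-access channel shared by a covert and a non-covert user, with the error probability averaged over messages and keys. We ask what remains of their region when deterministic encoders must be reliable for every message pair and every key value. We give a single-letter region of covert, non-covert and key rates in which the receiver's mean divergence $\mathbb E[D_Y(X_2)]$ is replaced by $-\log\mathbb E[e^{-D_Y(X_2)}]$. This region is achievable on every channel of their model. It is the capacity region, at every error level below one, under two conditions: the warden is sufficiently strong, and non-covert inputs that favor the receiver do not favor the warden. For binary inputs, these conditions hold on a nonempty open set of channels. An example shows that the region can be exceeded when the warden is weak.

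## I. Introduction

A covert transmitter must deliver a message while hiding from a warden that it is transmitting. On most memoryless channels it can send only on the order of $\sqrt n$ bits in $n$ channel uses [1]–[3]. The constants in this square-root law are also known for multiple-access channels (MACs) whose users are all covert [4], and for a covert message embedded in a broadcast [5]. Bounhar, Sarkiss and Wigger [6] considered a MAC with one covert and one non-covert user. They found a tradeoff between the two message rates and the key rate, and later extended it to more users [7], [8].

In [6], covertness is required for each non-covert message, but reliability is required only on average. For a single user, expurgation turns a small average error into a small maximal error. Dueck [9] showed that this fails on a MAC. The maximal-error capacity region of the ordinary MAC with deterministic encoders is not known in general; see [10]. Randomized encoding [11] or a cooperation facilitator [12] restores the average-error region.

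This paper determines how far the result of [6] can be strengthened to maximal error, for a class of channels. We prove the following.

- A single-letter region $\mathcal R$ is achievable with vanishing maximal error on every channel of the model (Theorem 1).
- If the warden is *strong* and the channel is *ordered* (Definition 3), then $\mathcal R$ is the whole capacity region, and a strong converse holds (Theorem 2). When the receiver's output laws without covert input are linearly independent, every warden whose divergences exceed an explicit threshold is strong (Lemma 1).
- For a strong warden without the ordering, we find the covert rate at every key rate when the non-covert user operates at capacity, provided its optimal input law is unique. Under a different monotonicity condition we also find the whole tradeoff with unlimited key (Theorem 3).

We are not aware of a published characterization of the maximal-error region for this model.

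The main work is the converse, which must allow codebooks that are designed jointly to avoid bad message pairs. We plant the covert codeword, symbol by symbol, into a noisy view of the non-covert codeword. Covertness then implies that planting hardly changes the law of this view, so its past can serve as the time-sharing variable.

Planting is a familiar device in probabilistic combinatorics, see e.g. [18]. Our telescoping sums are variants of the Csiszár–Körner identity [15], and the strong converse for the non-covert user follows Ahlswede and Dueck [16]. The coding scheme combines the coded time-sharing of [6] with pulse-position modulation [13] and high-probability soft covering [14].

*Notation:* Logarithms are natural, $[m]=\{1,\dots,m\}$ and $[a]^+=\max\{a,0\}$. We write $\mathbb D$, $\mathbb H$ and $\mathbb I$ for divergence, entropy and mutual information. For a probability mass function (pmf) $\pi$ and a channel $V$, the output pmf is $\pi V$, and $(Vg)(x)=\sum_u V(u|x)g(u)$.

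## II. Problem Setup

The channel $W_{YZ|X_1X_2}$ is memoryless, with $\mathcal X_1=\{0,1\}$ and finite alphabets $\mathcal X_2,\mathcal Y,\mathcal Z$. For $a\in\{0,1\}$ and $x\in\mathcal X_2$, let $\Gamma_a(\cdot|x)$ be the law of the receiver's output $Y$ under inputs $(a,x)$. Let $Q_a(\cdot|x)$ be that of the warden's output $Z$. As in [6], we assume throughout that, for every $x$,

$$\Gamma_1(\cdot|x)\ll\Gamma_0(\cdot|x),\quad \Gamma_1(\cdot|x)\ne\Gamma_0(\cdot|x),\quad Q_1(\cdot|x)\ll Q_0(\cdot|x),\quad Q_1(\cdot|x)\ne Q_0(\cdot|x).\tag{1}$$

The messages $W_1\in[M_1]$, $W_2\in[M_2]$ and the key $S\in[K]$ are independent and uniform. User 2 always sends $x_2^n(W_2)$. User 1 sends $0^n$ under hypothesis $\mathcal H=0$ and $x_1^n(W_1,S)$ under $\mathcal H=1$. Both encoders are deterministic. We call a symbol 1 of User 1 a *pulse*, and write $A(w_1,s)\subseteq[n]$ for the pulse positions of $x_1^n(w_1,s)$.

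The receiver knows $\mathcal H$ and $S$. It decodes $W_2$ under $\mathcal H=0$ and both messages under $\mathcal H=1$. Let $P_e^{\max}$ be its largest conditional error probability given $(\mathcal H,W_1,W_2,S)$.

The warden knows $W_2$. Let $\widehat Q_{x^n}$ be the law of $Z^n$ under $\mathcal H=1$ when User 2 sends $x^n$, and put

$$\delta_{n,w_2}=\mathbb D\big(\widehat Q_{x_2^n(w_2)}\,\big\|\,Q_0^{\otimes n}(\cdot|x_2^n(w_2))\big).\tag{2}$$

**Definition 1.** Let $\varepsilon\in[0,1)$. A nonnegative triple $(r_1,r_2,k)$ belongs to $\mathcal C_\varepsilon$ if there are budgets $\delta_n\to0$ with $n\delta_n\to\infty$, and codes with $\limsup P_e^{\max}\le\varepsilon$ and $\frac1{M_2}\sum_{w_2}\delta_{n,w_2}\le\delta_n$, such that

$$r_1\le\liminf\frac{\log M_1}{\sqrt{n\delta_n}},\qquad r_2\le\liminf\frac{\log M_2}{n},\qquad k\ge\limsup\frac{\log K}{\sqrt{n\delta_n}}.\tag{3}$$

A diagonal argument shows that $\mathcal C_\varepsilon$ is closed. In [6], $\delta_n$ is the average divergence actually incurred, whereas we allow part of the budget to go unused. We abbreviate $N=\sqrt{n\delta_n}$.

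## III. Main Results and Examples

For $x\in\mathcal X_2$, let

$$D_Y(x)=\mathbb D(\Gamma_1(\cdot|x)\|\Gamma_0(\cdot|x)),\qquad D_Z(x)=\mathbb D(Q_1(\cdot|x)\|Q_0(\cdot|x)),$$

$$\chi(x)=\sum_{z:\,Q_0(z|x)>0}\frac{(Q_1(z|x)-Q_0(z|x))^2}{Q_0(z|x)}.$$

These are positive and finite by (1). For a pmf $\pi$ on $\mathcal X_2$, let $D_Y(\pi)$, $D_Z(\pi)$ and $\chi(\pi)$ be their means under $\pi$. Let $I(\pi)$ be the mutual information across $\Gamma_0$ with input $\pi$, and let $C_2=\max_\pi I(\pi)$. The quantity that governs maximal error is

$$\rho(\pi)=-\log\sum_x\pi(x)e^{-D_Y(x)}=\min_{\pi'}\big[D_Y(\pi')+\mathbb D(\pi'\|\pi)\big].\tag{4}$$

In the last expression, $\pi'$ can be read as the composition of the non-covert codeword on the pulse positions.

### A. Main Results

**Definition 2.** Consider a pmf $P_{TX_2}$ with $T$ finite, write $\pi_t=P_{X_2|T}(\cdot|t)$, and let the numbers $\epsilon_t\ge0$ satisfy

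$$\mathbb E[\epsilon_T^2\,\chi(\pi_T)]\le2.\tag{5}$$

The region $\mathcal R$ is the closure of the set of nonnegative triples that satisfy, for some such choice,

$$r_2\le\mathbb E[I(\pi_T)],\tag{6}$$

$$r_1\le\mathbb E[\epsilon_T\,\rho(\pi_T)],\tag{7}$$

$$k\ge\mathbb E\big[\epsilon_T\big(D_Z(\pi_T)-\rho(\pi_T)\big)\big].\tag{8}$$

Four values of $T$ suffice, by the Fenchel–Eggleston theorem. With equality in (5) and $D_Y(\pi_T)$ in place of $\rho(\pi_T)$, these are the expressions of [6, Theorem 2].

**Theorem 1.** For every channel satisfying (1), $\mathcal R\subseteq\mathcal C_0$. Any budgets with $\delta_n\to0$ and $N/\log n\to\infty$ may be used, and the codes satisfy $\delta_{n,w_2}\le\delta_n$ for every $w_2$. If the right-hand side of (8) is negative, one may take $K=1$.

*Proof:* The scheme is given in Section IV and analyzed in Appendix A. ∎

The converse compares the warden with an auxiliary observer. A *test channel* is a channel $V$ from $\mathcal X_2$ to a finite set $\mathcal U$, together with a function $g:\mathcal U\to[0,\infty)$, such that

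$$Vg=e^{-D_Y}\qquad\text{and}\qquad \pi\mapsto\mathbb H(\pi\Gamma_0)-\mathbb H(\pi V)\ \text{ is concave}.\tag{9}$$

The second condition says that $\Gamma_0$ is less noisy than $V$ [17]. By the first, $\widetilde V_\pi(u)=(\pi V)(u)\,g(u)\,e^{\rho(\pi)}$ is a pmf. For $\beta\in[0,1]$, define

$$h_\pi(\beta)=\mathbb D\big((1-\beta)\pi V+\beta\widetilde V_\pi\,\big\|\,\pi V\big),$$

$$d_x(\beta)=\mathbb D\big((1-\beta)Q_0(\cdot|x)+\beta Q_1(\cdot|x)\,\big\|\,Q_0(\cdot|x)\big).$$

**Definition 3.** The warden is *strong* if, for some test channel and some $\kappa<1$,

$$h_\pi(\beta)\le\kappa\,d_x(\beta)\qquad\text{for all }\pi,\ x,\ \beta.\tag{10}$$

The channel is *ordered* if $\rho(\pi)<\rho(\pi')$ implies both $\chi(\pi)\ge\chi(\pi')$ and $D_Z(\pi)\ge D_Z(\pi')$.

**Lemma 1.** The warden is strong in each of the following cases.

(i) Some $f:\mathcal Y\to\mathbb R$ satisfies $\Gamma_0f=e^{-D_Y}$ and

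$$\min_xD_Z(x)>\theta\triangleq\max_xD_Y(x)+\log\max_x\frac{(\Gamma_0f^2)(x)}{(\Gamma_0f)(x)}.\tag{11}$$

(ii) The output $Y$ determines $X_2$ and, with $\Delta=\max_xD_Y(x)-\min_xD_Y(x)$, either

$$\min_xD_Z(x)>\Delta\qquad\text{or}\qquad\min_x\|Q_1(\cdot|x)-Q_0(\cdot|x)\|_1>\sqrt2\,\sinh(\Delta/2).$$

*Proof:* See Appendix B. ∎

The equation $\Gamma_0f=e^{-D_Y}$ has a solution whenever the pmfs $\Gamma_0(\cdot|x)$ are linearly independent. The threshold $\theta$ does not involve the warden's channel.

**Theorem 2.** If the warden is strong and the channel is ordered, then $\mathcal C_\varepsilon=\mathcal R$ for every $\varepsilon\in[0,1)$.

*Proof:* Theorem 1 gives one inclusion and Section V gives the other. ∎

**Remark 1.** The channel is ordered whenever $D_Z$ and $\chi$ are constant. This includes every warden that can cancel the known signal of User 2.

If $\mathcal X_2=\{0,1\}$ and $D_Y(0)<D_Y(1)$, the channel is ordered exactly when $\chi(0)\ge\chi(1)$ and $D_Z(0)\ge D_Z(1)$. Among channels with positive transition probabilities and $\Gamma_0(\cdot|0)\ne\Gamma_0(\cdot|1)$, the strict forms of these inequalities and (11) define an open set. It is nonempty, because the warden's channels can be taken binary symmetric with small crossover probabilities.

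**Theorem 3.** Let the warden be strong and let $\varepsilon\in[0,1)$. The channel need not be ordered.

(a) Suppose $I$ has a unique maximizer $\pi^*$. The largest $r_1$ with $(r_1,C_2,k)\in\mathcal C_\varepsilon$ is

$$\rho(\pi^*)\,\min\left\{\sqrt{\frac2{\chi(\pi^*)}},\ \frac{k}{[D_Z(\pi^*)-\rho(\pi^*)]^+}\right\},\tag{12}$$

where a fraction with denominator zero is read as $\infty$.

(b) Suppose $\chi(\pi)<\chi(\pi')$ implies $\rho(\pi)^2/\chi(\pi)\ge\rho(\pi')^2/\chi(\pi')$. For $r_2\in[0,C_2]$, the largest $r_1$ with $(r_1,r_2,k)\in\mathcal C_\varepsilon$ for some $k$ is

$$\max_{P_{TX_2}:\ \mathbb E[I(\pi_T)]\ge r_2}\sqrt{2\,\mathbb E\big[\rho(\pi_T)^2/\chi(\pi_T)\big]}.\tag{13}$$

*Proof:* See Appendix C-D. ∎

### B. Examples

**Example 1.** Let $\mathcal X_2=\{0,1\}$ and $Y=(X_2,Y')$, with $Y'$ and $Z$ binary. A pulse always gives $Y'=Z=1$. Without a pulse, $Y'=1$ with probability $p_{x_2}$ and $Z=1$ with probability $p_Z$, where $p_0>p_1$. Then

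$$D_Y(x)=-\log p_x,\qquad\rho(\pi)=-\log\sum_x\pi(x)p_x,\qquad D_Z=-\log p_Z,\qquad\chi=\frac1{p_Z}-1.$$

Thus average error is governed by a geometric mean of $p_0$ and $p_1$, and maximal error by their arithmetic mean. Theorem 2 gives the whole region whenever $p_Z<p_1/p_0$.

Take $(p_0,p_1,p_Z)=(1/4,\,1/16,\,1/7)$ and $r_2=\log2$. Under average error, [6] achieves $r_1=(\log8)/\sqrt3\approx1.20$ with $k=0$. Under maximal error, the optimum is

$$r_1=\log(6.4)\,\min\left\{\frac1{\sqrt3},\ \frac{k}{\log(7/6.4)}\right\}\approx\min\{1.07,\ 20.7\,k\}.$$

In particular, it is zero without a key, even if a maximal error of $0.99$ is tolerated.

**Example 2.** Take the channel of [6, Example 2], reading its entry $0.55$ as $0.56$ so that the row sums to one. For $x=0,1$,

$$D_Y\approx(0.1355,\ 0.1087),\qquad D_Z\approx(0.391,\ 0.243),\qquad\chi\approx(1.254,\ 0.519).$$

Choosing $f$ affine in the indicator of the second output symbol gives $\theta<0.03$, so the warden is strong. As functions of $\pi(0)$, the derivative of $\log\chi(\pi)$ exceeds $0.58$ and that of $\log\rho(\pi)^2$ is below $0.51$. Both parts of Theorem 3 therefore apply.

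**Example 3.** This example shows that Theorem 2 fails without a condition on the warden's strength. In Example 1, group the channel uses into blocks of even length $m$. Let User 2 use only blocks of weight $m/2$, and let User 1 use only $0^m$ and $1^m$.

The block channel satisfies (1). Its receiver divergence is the constant $m\bar D$, where $\bar D=(D_Y(0)+D_Y(1))/2$, and its warden parameter is $(1+\chi)^m-1$. Theorem 1, applied to the block channel with enough key, achieves

$$r_2=\frac1m\log\binom m{m/2},\qquad r_1=\bar D\sqrt{\frac{2m}{(1+\chi)^m-1}}.$$

For fixed $m$, we have $r_1\sqrt{\chi/2}\to\bar D$ as $p_Z\to1$.

In $\mathcal R$, on the other hand, Cauchy–Schwarz gives $r_1\sqrt{\chi/2}\le\sqrt{\mathbb E[\rho(\pi_T)^2]}$. The maximum of this bound under (6) does not depend on $p_Z$. As $r_2\to\log2$, it tends to $-\log\frac{p_0+p_1}2<\bar D$. So for large $m$, and then $p_Z$ close to one, the block scheme lies outside $\mathcal R$, although the channel is ordered.

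## IV. Coding Scheme Achieving Theorem 1

*Preparations:* Since $\mathcal C_0$ is closed, we may assume that all $P_T(t)$ and $\epsilon_t$ are positive and that (5) is strict. Put

$$a=\mathbb E[\epsilon_T\rho(\pi_T)],\qquad a'=\mathbb E[\epsilon_TD_Z(\pi_T)].$$

Fix $\xi>0$ with $5\xi<\mathbb E[\epsilon_T]\min_xD_Y(x)$, and choose

$$M_1=\big\lceil e^{(a-5\xi)N}\big\rceil,\qquad K=\big\lceil e^{(a'-a+7\xi)N}\big\rceil.\tag{14}$$

Phase $t$ consists of $L_t=\lfloor P_T(t)\epsilon_tN\rfloor$ slots, each of length $m_t=\lfloor n/(\epsilon_tN)\rfloor$. It therefore has length $nP_T(t)-o(n)$. In the remaining $o(n)$ channel uses, User 1 sends 0 and User 2 sends a fixed symbol. Let $L=\sum_tL_t=\Theta(N)$.

*Codebook generation:* In phase $t$, User 2 uses a constant-composition code of type $\pi_{t,n}\to\pi_t$ and rate $[I(\pi_t)-\xi]^+$. Such codes exist with exponentially small maximal error over $\Gamma_0$ [15, Theorem 10.2]. Its codebook is the product of these codes.

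Each codeword of User 1 has one pulse in every slot. The pulse positions are uniform, and independent across slots and codewords.

*Encoding and Decoding:* The users send the codewords indexed by their messages and the key. Under both hypotheses, the receiver first decodes $W_2$ with the decoder for $\Gamma_0$. Let $x^n$ be the decoded codeword. Under $\mathcal H=1$, it then looks for the unique $w_1$ such that $A=A(w_1,S)$ satisfies

$$\sum_{i\in A}\log\frac{\Gamma_1(Y_i|x_i)}{\Gamma_0(Y_i|x_i)}\ \ge\ \sum_{i\in A}D_Y(x_i)-\xi N.\tag{15}$$

Unlike the threshold in [6], this one depends on the pair of codewords.

## V. Converse Proof to Theorem 2

Fix codes as in Definition 1 and a test channel satisfying (10). The ordering is used only in the last step. We begin with a Kraft-type inequality, which is where maximal error matters.

**Lemma 2.** Let $\eta=N^{-1/2}$. For large $n$, uniformly in $s$ and $w_2$,

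$$\sum_{w_1}\exp\Big(-\sum_{i\in A(w_1,s)}\big[D_Y(x_{2,i}(w_2))+\eta\big]\Big)\le e^{O(\sqrt N)}.\tag{16}$$

*Proof:* See Appendix C-A. ∎

*The planted process.* Pass $X_2^n=x_2^n(W_2)$ through $V^{\otimes n}$. Call the output $U^n$ and its law $\nu$. Let $P_i(u^{i-1})$ be the conditional pmf of $X_{2,i}$ given $U^{i-1}=u^{i-1}$. Then $\nu(\cdot|u^{i-1})=P_i(u^{i-1})V$.

Now let $X_1^n=x_1^n(W_1,S)$ and $A=A(W_1,S)$. Given $X_1^n$, generate $\widetilde U_1,\dots,\widetilde U_n$ in order. With $\Pi_i=P_i(\widetilde U^{i-1})$, draw

$$\widetilde U_i\sim\begin{cases}\Pi_iV,&i\notin A,\\ \widetilde V_{\Pi_i},&i\in A.\end{cases}$$

This is well defined because $\widetilde V_\pi\ll\pi V$. Let $\tilde\nu$ be the law of $\widetilde U^n$, and put

$$\beta_i=\Pr(X_{1,i}=1\mid\widetilde U^{i-1}).$$

Given $A$, a sequence $u^n$ in the support of $\nu$ has probability $\nu(u^n)\prod_{i\in A}g(u_i)e^{\rho(P_i(u^{i-1}))}$. Hence, by (9),

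$$\mathbb E\Big[e^{-\sum_{i\in A}\rho(\Pi_i)}\,\Big|\,A\Big]=\sum_{u^n}\nu(u^n)\prod_{i\in A}g(u_i)=\frac1{M_2}\sum_{w_2}e^{-\sum_{i\in A}D_Y(x_{2,i}(w_2))}.\tag{17}$$

Averaging (16) over $(s,w_2)$ and using (17) gives

$$M_1\,\mathbb E\exp\Big(-\sum_{i\in A}[\rho(\Pi_i)+\eta]\Big)\le e^{O(\sqrt N)}.$$

By Jensen's inequality, and since $\Pi_i$ is a function of $\widetilde U^{i-1}$,

$$\log M_1\le\sum_{i=1}^n\mathbb E\big[\beta_i\,(\rho(\Pi_i)+\eta)\big]+O(\sqrt N).\tag{18}$$

The next lemma shows that covertness controls the planted process.

**Lemma 3.** There are $c,\tau>0$, depending only on the channel and the test channel, such that for every $w_2$,

$$\mathbb D(\tilde\nu\|\nu)\le\delta_{n,w_2},\tag{19}$$

$$c\sum_i\mathbb E[\beta_i^2]\le\delta_{n,w_2},\tag{20}$$

$$\sum_i\mathbb E\big[d_{x_{2,i}(w_2)}(\beta_i)\,\mathbf 1\{\beta_i\le\tau\}\big]\le\delta_{n,w_2}.\tag{21}$$

*Proof:* See Appendix C-B. ∎

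*Normalized bounds.* Define

$$b_i=\sqrt{n/\delta_n}\;\beta_i\,\mathbf 1\{\beta_i\le n^{-1/4}\},$$

and let $J$ be uniform on $[n]$ and independent of everything else. By (20), $\mathbb E[b_J^2]\le1/c$. Appendix C-C derives the following four bounds:

$$\frac{\log M_1}{N}\le\mathbb E[b_J\,\rho(\Pi_J)]+o(1),\tag{22}$$

$$\frac1n\sum_i\mathbb E[b_i^2]\,\mathbb E[\chi(\Pi_i)]\le2+o(1),\tag{23}$$

$$\frac{\log(M_1K)}{N}\ge\frac1n\sum_i\mathbb E[b_i]\,\mathbb E[D_Z(\Pi_i)]-o(1),\tag{24}$$

$$\frac{\log M_2}{n}\le\mathbb E[I(\Pi_J)]+o(1).\tag{25}$$

*Rearrangement.* Bound (22) involves the joint law of $b_i$ and $\Pi_i$, whereas (23) and (24) involve only their marginals. The ordering lets us pass to a single joint law.

For each $i$, take a uniform variable $\zeta_i$ on $[0,1]$ such that $\rho(\Pi_i)$ is a nondecreasing function of $\zeta_i$. Choose it conditionally independent of $\Pi_i$ given $\rho(\Pi_i)$. Let $\hat b_i$ be the nondecreasing function of $\zeta_i$ that has the same law as $b_i$. The rearrangement inequality gives

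$$\mathbb E[\hat b_i\,\rho(\Pi_i)]\ge\mathbb E[b_i\,\rho(\Pi_i)].$$

Because the channel is ordered, $\mathbb E[\chi(\Pi_i)|\zeta_i]$ and $\mathbb E[D_Z(\Pi_i)|\zeta_i]$ are nonincreasing in $\zeta_i$. Chebyshev's association inequality then gives

$$\mathbb E[\hat b_i^2\chi(\Pi_i)]\le\mathbb E[b_i^2]\,\mathbb E[\chi(\Pi_i)],\qquad\mathbb E[\hat b_iD_Z(\Pi_i)]\le\mathbb E[b_i]\,\mathbb E[D_Z(\Pi_i)].$$

Set $T=(J,\Pi_J,\hat b_J)$, which takes finitely many values, and set $\pi_T=\Pi_J$. By (23), we can choose $\epsilon_T=(1-o(1))\hat b_J$ so that (5) holds.

Up to $o(1)$ terms, (25) now gives (6), and (22) gives (7). Subtracting (22) from (24) gives (8). Since $\mathcal R$ is closed, $(r_1,r_2,k)\in\mathcal R$. ∎

## VI. Summary and Discussion

For ordered channels with a strong warden, we determined the maximal-error capacity region of the model in [6] and proved a strong converse. The effect of maximal error is to replace the mean of $D_Y$ in each time-sharing phase by the exponential average (4).

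The warden has a second role here that it does not have under average error. Example 3 shows that the users can avoid bad message pairs by correlating the pulse positions. The converse shows that a strong warden makes such correlations too costly.

We have not determined the region for weak wardens. For strong wardens on unordered channels, we have determined only the parts given in Theorem 3.

## Appendix A: Analysis of the Coding Scheme in Section IV

### A. Properties of the Codebook

Let $B>1$ be the largest value of $\Gamma_1(y|x)/\Gamma_0(y|x)$. Let $\overline Q_{x^n}$ be the mean of $\widehat Q_{x^n}$ over the random codebook of User 1. We show that, with probability tending to one, the following hold simultaneously for all keys $s$ and all codewords $x^n$ of User 2.

- **(P1)** Codewords of User 1 with different indices share at most $\xi N/\log B$ pulses.
- **(P2)** $\sum_{w_1}\exp\big(-\sum_{i\in A(w_1,s)}D_Y(x_i)\big)\le e^{-3\xi N}$.
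- **(P3)** $\|\widehat Q_{x^n}-\overline Q_{x^n}\|_1\le e^{-c'N}$ for a constant $c'>0$.

*Proof of (P1).* A given pair fails with probability at most $2^L(\min_tm_t)^{-\xi N/\log B}$. There are $e^{O(N)}$ pairs and $\min_tm_t\to\infty$, so the union bound tends to zero.

*Proof of (P2).* The mean of one summand is the product, over slots, of the average of $e^{-D_Y(x_i)}$ in the slot. By the arithmetic–geometric mean inequality within each phase, this is at most

$$\prod_te^{-L_t\rho(\pi_{t,n})}=e^{-aN+o(N)}.$$

The sum thus has mean at most $e^{-4\xi N}$ for large $n$. Each summand is also at most $e^{-L\min_xD_Y(x)}\le e^{-4\xi N}$.

After multiplication by $e^{4\xi N}$, we have a sum $\Sigma$ of independent variables in $[0,1]$ with $\mathbb E\Sigma\le1$. Hence $\mathbb Ee^\Sigma\le e^{e-1}$, and

$$\Pr(\Sigma>e^{\xi N})\le\exp(e-1-e^{\xi N}).$$

Since $N/\log n\to\infty$, a union bound over the at most $K|\mathcal X_2|^n$ pairs $(s,x^n)$ tends to zero.

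*Proof of (P3).* Put $\ell_A(z^n)=\prod_{i\in A}Q_1(z_i|x_i)/Q_0(z_i|x_i)$. The density of $\widehat Q_{x^n}$ with respect to $Q_0^{\otimes n}(\cdot|x^n)$ is an average of $M_1K$ independent copies of $\ell_A$. Split $\ell_A$ according to whether it exceeds $e^{(a'+\xi)N}$. Bounding the upper part by its mean and the lower part by its variance gives

$$\mathbb E\|\widehat Q_{x^n}-\overline Q_{x^n}\|_1\le2\Pr\big[\log\ell_A(Z^n)>(a'+\xi)N\big]+\sqrt{\frac{e^{(a'+\xi)N}}{M_1K}}.$$

Here $A$ is a random codeword and $Z^n$ is the output it produces.

The variable $\log\ell_A(Z^n)$ is a sum of $L$ independent bounded terms and has mean $a'N+o(N)$. By Hoeffding's inequality, the first term is exponentially small in $N$. The second is at most $e^{-\xi N/2}$ by (14).

Changing one codeword changes the norm by at most $2/(M_1K)$. By McDiarmid's inequality, the norm exceeds its mean by $e^{-\xi N/2}$ with probability at most $\exp(-e^{\xi N}/2)$. A union bound over $x^n$ proves (P3).

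We fix a codebook with these three properties.

### B. Error Probability Analysis

Fix $(w_1,w_2,s)$. The pulses multiply the probability of any output event by at most $B^L=e^{o(n)}$. The error probability for $W_2$ therefore vanishes uniformly under both hypotheses.

It remains to analyze (15) with the true $x^n$. The transmitted set $A$ passes the test with probability $1-O(1/N)$, by Chebyshev's inequality. For any other set $A'=A(w_1',s)$, property (P1) gives

$$\mathbb E\prod_{i\in A'}\frac{\Gamma_1(Y_i|x_i)}{\Gamma_0(Y_i|x_i)}\le B^{|A\cap A'|}\le e^{\xi N}.$$

By Markov's inequality, $A'$ passes with probability at most $\exp\big(2\xi N-\sum_{i\in A'}D_Y(x_i)\big)$. By (P2), these probabilities sum to at most $e^{-\xi N}$. Thus $P_e^{\max}\to0$.

### C. Covertness Analysis

The law $\overline Q_{x^n}$ is a product over slots. In a slot of length $m$, its density with respect to the law without pulses is $1+\Xi$, where

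$$\Xi=\frac1m\sum_{i\in\text{slot}}\left(\frac{Q_1(Z_i|x_i)}{Q_0(Z_i|x_i)}-1\right).$$

Under the law without pulses, $\mathbb E\Xi=0$, $\mathbb E\Xi^2=m^{-2}\sum_i\chi(x_i)$ and $\mathbb E|\Xi|^3=O(m^{-3/2})$. For $u\ge-1$ we have $(1+u)\log(1+u)\le u+u^2/2+|u|^3$. Hence, uniformly in $x^n$,

$$\mathbb D\big(\overline Q_{x^n}\|Q_0^{\otimes n}(\cdot|x^n)\big)\le\sum_t\frac{L_t}{2m_t}\big(\chi(\pi_t)+o(1)\big)=\delta_n\Big(\tfrac12\mathbb E[\epsilon_T^2\chi(\pi_T)]+o(1)\Big).$$

Two pmfs on $\mathcal Z^n$ at $\ell_1$-distance at most $\lambda\le1/2$ have entropies within $\lambda\log(|\mathcal Z|^n/\lambda)$ of each other [15, Lemma 2.7]. Also, $-\log Q_0^{\otimes n}(\cdot|x^n)$ is $O(n)$ on its support. By (P3), replacing $\overline Q_{x^n}$ by $\widehat Q_{x^n}$ therefore changes the divergence by $O(ne^{-c'N})=o(\delta_n)$.

Since (5) is strict, $\delta_{n,w_2}\le\delta_n$ for all $w_2$ and large $n$. Letting $\xi\to0$ proves Theorem 1. If $a'<a$, then (14) gives $K=1$ for small $\xi$. ∎

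## Appendix B: Proof of Lemma 1

*Part (i).* By (11), we can choose $q>0$ such that

$$q\,(\Gamma_0f^2)(x)<(\Gamma_0f)(x)\ \text{ for all }x,\qquad \underline p\triangleq q\,e^{-\max_xD_Y(x)}>e^{-\min_xD_Z(x)}.$$

Let $\mathcal U=\{0,1\}$, $V(1|x)=qe^{-D_Y(x)}$, $g(0)=0$ and $g(1)=1/q$. Then $V(1|x)<(\Gamma_0f)(x)^2/(\Gamma_0f^2)(x)\le1$, and $Vg=e^{-D_Y}$.

To check the concavity in (9), take an interior pmf $\pi$ and a direction $\omega$ whose entries sum to zero. Put $\mu=\pi\Gamma_0f$. The second derivative of $\mathbb H(\pi\Gamma_0)-\mathbb H(\pi V)$ in this direction is

$$-\sum_y\frac{(\omega\Gamma_0)(y)^2}{(\pi\Gamma_0)(y)}+\frac{q\,(\omega\Gamma_0f)^2}{\mu(1-q\mu)}.$$

By Cauchy–Schwarz, $(\omega\Gamma_0f)^2$ is at most the displayed sum times the variance of $f$ under $\pi\Gamma_0$. That variance is at most $\mu/q-\mu^2$, so the second derivative is nonpositive.

For this test channel, $h_\pi=z_p$ with $p=q\mu\ge\underline p$, where

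$$z_p(\beta)=\mathbb D\big(\mathrm{Bern}(\beta+(1-\beta)p)\,\|\,\mathrm{Bern}(p)\big).$$

Fix $x$, and let $p'=e^{-D_Z(x)}<\underline p$. Each argument of $z_p$ is a mixture of the corresponding argument of $z_{p'}$, with weight $(1-p)/(1-p')$, and the point mass at 1. Convexity of divergence gives

$$z_p\le\kappa\,z_{p'},\qquad\kappa=\frac{1-\underline p}{1-e^{-\min_xD_Z(x)}}<1.$$

It remains to show that $z_{p'}\le d_x$. Put $\ell=Q_1(Z|x)/Q_0(Z|x)$. Integrating the derivative of $u\log u$ from $1-\beta$ to $1-\beta+\beta\ell$, and changing measure from $Q_0$ to $Q_1$, gives

$$d_x(\beta)=(1-\beta)\log(1-\beta)+\beta+\beta\int_0^1\mathbb E_{Q_1(\cdot|x)}\log(1-\beta+t\beta\ell)\,dt.$$

The logarithm under the expectation is convex in $\log\ell$, and $\log\ell$ has mean $D_Z(x)$. By Jensen's inequality, replacing $\ell$ by the constant $1/p'$ cannot increase the right-hand side. The result of this replacement is $z_{p'}(\beta)$, by the same formula applied to $\mathrm{Bern}(p')$ and the point mass at 1. This proves (10).

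*Part (ii).* Let $x(y)$ be the input determined by $y$. The choice $f(y)=e^{-D_Y(x(y))}$ gives $\theta=\Delta$, which proves the first claim.

For the second claim, take $V$ to be the identity and $g=e^{-D_Y}$. The entropy difference in (9) is then linear. Bounding divergence by chi-squared divergence, and using $\operatorname{Var}(g)\le(g_{\max}-\mathbb Eg)(\mathbb Eg-g_{\min})$, we get

$$h_\pi(\beta)\le\beta^2\frac{\operatorname{Var}_\pi(g)}{(\mathbb E_\pi g)^2}\le\beta^2\frac{(g_{\max}-g_{\min})^2}{4g_{\max}g_{\min}}=\beta^2\sinh^2(\Delta/2).$$

Pinsker's inequality gives $d_x(\beta)\ge\frac12\beta^2\|Q_1(\cdot|x)-Q_0(\cdot|x)\|_1^2$, and (10) follows. ∎

## Appendix C: Details of the Converse Proof

Put $\sigma=(1-\varepsilon)/2$. For large $n$, every conditional probability of correct decoding is at least $\sigma$.

### A. Proof of Lemma 2

Fix $(s,w_2)$ and write $x^n=x_2^n(w_2)$. Let $\mathcal D_{w_1}$ be the set of outputs decoded to $(w_1,w_2)$ under $\mathcal H=1$ with key $s$. These sets are disjoint.

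Suppose $A=A(w_1,s)$ is sent. The log-likelihood ratio of the output against $\Gamma_0^{\otimes n}(\cdot|x^n)$ has mean $\sum_{i\in A}D_Y(x_i)$. Its variance is at most $v|A|$, for a constant $v>0$ depending only on the channel. By Chebyshev's inequality, it exceeds its mean by more than $\sqrt{2v|A|/\sigma}$ with probability at most $\sigma/2$. A change of measure gives

$$\Gamma_0^{\otimes n}(\mathcal D_{w_1}|x^n)\ge\frac\sigma2\exp\Big(-\sum_{i\in A}D_Y(x_i)-\sqrt{2v|A|/\sigma}\Big).$$

Use $\sqrt{2v|A|/\sigma}\le\eta|A|+v/(2\sigma\eta)$ and sum over $w_1$. The left-hand sides sum to at most one, which proves (16). ∎

### B. Proof of Lemma 3

Fix $w_2$ and write $x^n=x_2^n(w_2)$. Let $Z^n$ be the warden's output for inputs $(X_1^n,x^n)$, generated independently of $\widetilde U^n$ given $X_1^n$. The joint law of $(X_1^n,\widetilde U^n)$ does not depend on this choice of $w_2$.

Let $\nu_i$ be the law of $U^i$, and define

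$$F_i=\mathbb D\Big(P_{\widetilde U^iZ_{i+1}^n}\,\Big\|\,\nu_i\otimes\prod_{j>i}Q_0(\cdot|x_j)\Big),\qquad\gamma_i=\Pr(X_{1,i}=1\mid\widetilde U^{i-1},Z_{i+1}^n).$$

All $F_i$ are finite, and $F_0=\delta_{n,w_2}$. By the chain rule,

$$F_n=\mathbb D(\tilde\nu\|\nu)=\sum_i\mathbb E[h_{\Pi_i}(\beta_i)].$$

Given $(\widetilde U^{i-1},Z_{i+1}^n)$, the law of $Z_i$ is $(1-\gamma_i)Q_0(\cdot|x_i)+\gamma_iQ_1(\cdot|x_i)$. The law of $\widetilde U_i$ is $(1-\gamma_i)\Pi_iV+\gamma_i\widetilde V_{\Pi_i}$. Expand both $F_{i-1}$ and $F_i$ by the chain rule, starting from these common conditioning variables. This yields

$$F_{i-1}-F_i=\mathbb E[G_i(\gamma_i)],\qquad G_i\triangleq d_{x_i}-h_{\Pi_i}.$$

Summing over $i$ gives the identity

$$\delta_{n,w_2}=\sum_i\mathbb E\big[G_i(\gamma_i)+h_{\Pi_i}(\beta_i)\big].\tag{26}$$

By (10) and Pinsker's inequality, there is $c>0$ such that every function $G=d_x-h_\pi$ satisfies

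$$G(\gamma)\ge(1-\kappa)d_x(\gamma)\ge c\gamma^2,\qquad\gamma\in[0,1].\tag{27}$$

Bound (19) follows at once. So does (20), because $\mathbb E[\gamma_i|\widetilde U^{i-1}]=\beta_i$.

For (21), we show that $G$ lies above its tangents near zero on all of $[0,1]$. We have $G(0)=G'(0)=0$, and $G''(0)\ge2c$ by (27). The likelihood ratios defining $d_x$ and $h_\pi$ are bounded uniformly in $(x,\pi)$. Hence $G''$ and $G'''$ are uniformly bounded on $[0,1/2]$. There are therefore uniform constants $\tau_0,C>0$ such that $G$ is convex on $[0,\tau_0]$ and $G'(\beta)\le C\beta$ there.

Let $\tau=\min\{\tau_0,c\tau_0/C\}$ and $\beta\le\tau$. The tangent at $\beta$ lies below $G$ on $[0,\tau_0]$, by convexity. In particular, it is nonpositive at zero. For $\gamma\ge\tau_0$, it follows that

$$G(\beta)+G'(\beta)(\gamma-\beta)\le G'(\beta)\gamma\le c\tau_0\gamma\le c\gamma^2\le G(\gamma).$$

Both $G_i$ and $\beta_i$ are determined by $\widetilde U^{i-1}$. Thus $\mathbb E[G_i(\gamma_i)|\widetilde U^{i-1}]\ge G_i(\beta_i)$ on the event $\{\beta_i\le\tau\}$. Substitute this in (26) and discard the nonnegative contribution of the complementary event. This proves (21). ∎

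### C. Proof of Bounds (22)–(25)

Each bound in Lemma 3 may be averaged over $w_2$. By (19) and Pinsker's inequality, $\|\tilde\nu-\nu\|_1\le\sqrt{2\delta_n}$. Hence, for any fixed bounded function $\varphi$,

$$\mathbb E[\varphi(\Pi_i)]=\mathbb E[\varphi(P_i(U^{i-1}))]+o(1)\qquad\text{uniformly in }i.\tag{28}$$

For $\varphi=\chi$ and $\varphi=D_Z$, the expectation on the right equals $\mathbb E[\varphi(X_{2,i})]$.

*Bound (22).* By (20),

$$\sum_i\mathbb E\beta_i\le\frac N{\sqrt c},\qquad\sum_i\mathbb E\big[\beta_i\mathbf 1\{\beta_i>n^{-1/4}\}\big]\le\frac{n^{1/4}\delta_n}c=o(N).$$

Insert these in (18) and divide by $N$.

*Bound (23).* Uniformly for $\beta\le n^{-1/4}$, we have $d_x(\beta)=(1+o(1))\chi(x)\beta^2/2$. Average (21) over $w_2$, divide by $\delta_n/2$, and apply (28).

*Bound (24).* Under $\mathcal H=1$, the two codewords are independent. Therefore

$$\log(M_1K)\ge\mathbb I(X_1^n;Z^n|W_2)=\sum_i\mathbb E[X_{1,i}]\,\mathbb E[D_Z(X_{2,i})]-\frac1{M_2}\sum_{w_2}\delta_{n,w_2}.$$

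Now use $\mathbb E[X_{1,i}]=\mathbb E\beta_i\ge(N/n)\,\mathbb Eb_i$, together with (28) and $\delta_n=o(N)$.

*Bound (25).* Work under $\mathcal H=0$ with a fixed key value. The blowing-up lemma states that if a set has probability at least $\sigma$ under a product law, then its Hamming neighborhood of radius $n^{2/3}$ has probability $1-o(1)$, uniformly. (This follows from McDiarmid's inequality applied to the distance from the set.)

Apply it to the decoding sets of User 2. They are disjoint, so each output lies in at most $e^{o(n)}$ of their neighborhoods. Fano's inequality for list decoding gives

$$\log M_2\le\mathbb I(X_2^n;Y^n)+o(n).$$

Take $U^n$ and $Y^n$ conditionally independent given $X_2^n$. Telescoping, and then using the concavity in (9), gives

$$\begin{aligned}\mathbb H(Y^n)-\mathbb H(U^n)&=\sum_i\big[\mathbb H(Y_i|U^{i-1},Y_{i+1}^n)-\mathbb H(U_i|U^{i-1},Y_{i+1}^n)\big]\\&\le\sum_i\big[\mathbb H(Y_i|U^{i-1})-\mathbb H(U_i|U^{i-1})\big].\end{aligned}$$

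Thus $\mathbb H(Y^n)\le\sum_i\mathbb H(Y_i|U^{i-1})$. Subtracting $\sum_i\mathbb H(Y_i|X_{2,i})$ gives

$$\mathbb I(X_2^n;Y^n)\le\sum_i\mathbb E\big[I(P_i(U^{i-1}))\big].$$

An application of (28) completes the proof. ∎

### D. Proof of Theorem 3

Bounds (22)–(25) do not use the ordering, so they apply here.

*Part (a).* For achievability, use Theorem 1 with $T$ constant, $\pi_T=\pi^*$, and $\epsilon_T$ equal to the minimum in (12).

For the converse, (25) and the uniqueness of $\pi^*$ give $\lambda_n\triangleq\mathbb E\|\Pi_J-\pi^*\|_1\to0$. Let $\mathcal G$ be the set of indices $i$ with $\mathbb E\|\Pi_i-\pi^*\|_1\le\sqrt{\lambda_n}$. Then $\Pr(J\notin\mathcal G)\to0$. Put $\bar b=\mathbb E[b_J\mathbf 1\{J\in\mathcal G\}]$.

Since $\mathbb E[b_J^2]\le1/c$, Cauchy–Schwarz and (22) give

$$\frac{\log M_1}N\le\bar b\,\rho(\pi^*)+o(1).$$

Keep only the indices in $\mathcal G$ in (23) and (24). With Jensen's inequality, this gives

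$$\bar b^{\,2}\chi(\pi^*)\le2+o(1),\qquad\frac{\log(M_1K)}N\ge\bar b\,D_Z(\pi^*)-o(1).$$

Hence $k\ge\bar b\,(D_Z(\pi^*)-\rho(\pi^*))-o(1)$. So $\bar b$ exceeds the minimum in (12) by at most $o(1)$, which proves the claim.

*Part (b).* For achievability, take $\epsilon_t$ proportional to $\rho(\pi_t)/\chi(\pi_t)$, with equality in (5).

For the converse, the hypothesis makes the covariance of $\chi(\Pi_i)$ and $\rho(\Pi_i)^2/\chi(\Pi_i)$ nonpositive. Therefore

$$\big(\mathbb E[b_i\rho(\Pi_i)]\big)^2\le\mathbb E[b_i^2]\,\mathbb E[\rho(\Pi_i)^2]\le\mathbb E[b_i^2]\,\mathbb E[\chi(\Pi_i)]\,\mathbb E\!\left[\frac{\rho(\Pi_i)^2}{\chi(\Pi_i)}\right].$$

Cauchy–Schwarz over $i$, together with (22) and (23), gives

$$r_1\le\sqrt{2\,\mathbb E\big[\rho(\Pi_J)^2/\chi(\Pi_J)\big]}+o(1).$$

By (25), $\mathbb E[I(\Pi_J)]\ge r_2-o(1)$. The convex hull of $\{(I(\pi),\rho(\pi)^2/\chi(\pi))\}$ is compact, so passing to a convergent subsequence gives (13). ∎
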